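\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cX}{\mathcal X}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\E}{\mathbb E}
\newcommand{\Kt}{\tilde K}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\mass}{mass}

\title{Large Margin Implies Kernel Products\\ are Statistically Efficient to Learn}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that learning which kernels to multiply takes about as few samples as learning which kernels to sum.
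Suppose that an unknown product of $m$ nonnegative normalized kernels separates the data with margin $1/B$, with no restriction on the number of factors or on their exponents.
Then $O(B^2\ln^3(B)\ln(mB)/\eps)$ samples suffice for error $\eps$, and for $m\ge B^{10}$ this is optimal up to the factor $\ln^3 B$.
Earlier bounds are linear in $m$, even for the Gaussian kernel with one bandwidth per feature.
In contrast with kernel sums, optimality does not deliver this rate: the maximum margin choice of factors can need $\Omega(m)$ samples.
We give a different learner that, at every fixed margin, runs in polynomial time and uses nearly logarithmically many samples.
\end{abstract}

\section{Introduction}

Kernel classifiers are only as good as their kernel, and so the kernel is often learned from data.
Two operations build new kernels from base kernels $k_1,\dots,k_m$: addition and multiplication.
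Multiplication is what lets a classifier capture interactions.
Tuning one Gaussian bandwidth per feature, known as automatic relevance determination, amounts to choosing the exponents in
\begin{equation}\label{eq:product}
k=k_1^{a_1}k_2^{a_2}\cdots k_m^{a_m}.
\end{equation}
The same choice appears in feature selection for Support Vector Machines (SVM) \cite{weston,chapelle}, in generalized multiple kernel learning \cite{varma}, and in compositional kernel search \cite{duvenaud}.

Sums are well understood.
At margin $1/B$, the sample complexity of a single kernel scales as $B^2$ \cite{bartlett,hanneke}, and that of convex combinations of $m$ kernels as $B^2\ln m$ \cite{cortes10}.
Meyer and Honorio \cite{meyer} used Karush--Kuhn--Tucker (KKT) conditions to show that the optimal classifier for the sum of any subset of good base kernels generalizes.
They left the sample complexity of kernel products as an open problem.

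The known guarantees for products are much weaker.
The family \eqref{eq:product} has pseudo-dimension of order $m$, which gives $\tilde O(m+B^2)$ \cite{srebro}.
Bounds through Rademacher chaos \cite{ying} inherit this linear dependence on $m$.
Polynomial combinations of bounded degree \cite{cortes09} can be expanded into sums, at a cost that grows with the degree.
The linear dependence looks unavoidable, since products of Gaussian kernels approximate every Boolean conjunction with norm one, so that uniform convergence really does take $\Omega(m)$ samples.
We show that classification nevertheless takes exponentially fewer.
To our knowledge, no bound sublinear in $m$ was available without a constraint on the exponents.

\textbf{Contributions.}
As in \cite{meyer}, our classifiers have no offset term.
Base kernels are nonnegative and equal to one on the diagonal, but are otherwise arbitrary.
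This includes Gaussian, Laplace, Mat\'ern, rational quadratic, periodic and categorical kernels.
\begin{itemize}
\item \textbf{Kernel Products:}
Our main result (Theorem~\ref{thm:main}) is that the products \eqref{eq:product} shatter at most
\[
O\big(B^2\ln^3(B)\ln(mB)\big)
\]
points with margin $1/B$.
This number governs the sample complexity for both separable and non-separable data.
Gaussian kernels already give a lower bound of $\Omega(B^2\ln m)$.
Allowing negative kernel values, or an offset, raises the answer to at least $m$.
\item \textbf{Infinite Families:}
If the factors come from a family of pseudo-dimension $V$ that is closed under powers, then the bound is $\tilde O(VB^2)$, however many factors are multiplied.
Up to logarithms, this is also the known bound for sums \cite{ying}.
\item \textbf{Optimality:}
Choosing the subset of kernels whose product has the largest margin can give error at least $1-n/(m-1)$ from $n$ samples, even when every base kernel has constant margin (Theorem~\ref{thm:fail}).
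So the guarantee of \cite{meyer} has no direct analogue for products.
\item \textbf{Computation:}
Every separating product can be replaced by a sum of products of $O(\ln^4B)$ factors, with a quasi-polynomial loss in margin.
This gives a learner with running time $(mn)^{O(\ln^4B)}$ whose error bound is logarithmic in $m$ (Theorem~\ref{thm:alg}).
\end{itemize}

The starting point is a consequence of the KKT conditions: separable data must lie in $O(B^2)$ small clusters, in a metric defined by the unknown product.
Near one cluster, the classifier is approximately a positive function times a function of few base kernels.
The positive function may depend on all $m$ kernels, and it is what defeats uniform convergence.
It has no effect on the sign, so it never has to be learned.

\section{Preliminaries}

A dataset $\cS$ consists of $n$ points of a set $\cX$, and $y(x)\in\{-1,1\}$ is the label of $x\in\cS$.
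Repeated points are treated as distinct elements.
Throughout, $B\ge2$ and
\[
s:=2B^2,\qquad L:=\ln s.
\]
Constants in $O(\cdot)$ are absolute, and $\tilde O(\cdot)$ hides logarithmic factors.
We make the customary measurability assumptions.

\subsection{Kernel Products}

\begin{definition}[Dictionary]
A \emph{dictionary} is a set $\cK$ of positive semidefinite kernels $\kappa:\cX\times\cX\to[0,1]$ with $\kappa(x,x)=1$, closed under positive integer powers.
A \emph{product kernel} is a finite, possibly empty, product of members of $\cK$.
The dictionary \emph{generated by} $k_1,\dots,k_m$ consists of all powers $k_t^a$, with $a>0$ real, that are positive semidefinite.
\end{definition}

Integer exponents are always allowed, and for Gaussian kernels all positive exponents are.
The pseudo-dimension of $\cK$ is the VC dimension of the sets $\{(x,x',\tau):\kappa(x,x')\ge\tau\}$, $\kappa\in\cK$.

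\subsection{Separable SVM}

For a kernel $k$ with feature map $\Phi$, the SVM solution is the minimizer in
\[
\nu(\cS,k):=\min\big\{\|w\|^2:\ y(x)\ip{w}{\Phi(x)}\ge1\ \ \forall x\in\cS\big\},
\]
with $\nu=\infty$ if the constraints are infeasible.
The margin is $\nu^{-1/2}$.
Let $\Kt$ be the labeled kernel matrix, with entries $y(x)y(x')k(x,x')$.
When $\nu$ is finite, the KKT conditions give a dual solution $\alpha\ge0$ with
\begin{equation}\label{eq:kkt}
\|\alpha\|_1=\alpha^\top\Kt\alpha=\nu(\cS,k);
\end{equation}
see \cite[Lemma 1]{meyer}.
We also use the standard formula
\begin{equation}\label{eq:dual}
1/\nu(\cS,k)=\min_p\ p^\top\Kt p,
\end{equation}
where $p$ ranges over probability vectors on $\cS$.
It says that the margin is the distance from the origin to the convex hull of the vectors $y(x)\Phi(x)$.

\subsection{Margin Dimension for Kernels}

\begin{definition}[Margin dimension]
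A dataset is \emph{$B$-separable} if $\nu(\cS,k)\le B^2$ for some product kernel $k$.
We write $\dim_B(\cK)$ for the largest number of points all of whose labelings are $B$-separable.
\end{definition}

Let $\mathcal F_B$ be the set of all functions $\ip{w}{\Phi(\cdot)}$ with $\|w\|\le B$, over all product kernels.
A distribution $\cD$ is $B$-separable if some $f\in\mathcal F_B$ has $yf(x)\ge1$ almost surely.
Each $f$ defines a partial concept, which equals the sign of $f$ where $|f|\ge1$ and is undefined elsewhere.
The VC dimension of this partial concept class is $\dim_B(\cK)$, so the following results apply.

\begin{theorem}[From \cite{adenali} and \cite{alon}]\label{thm:partial}
There are learners with the following guarantees, each holding with probability at least $1-\beta$ over $\cS\sim\cD^n$.
\begin{enumerate}
\item[(a)] If $\cD$ is $B$-separable, the error is $O\big((\dim_B(\cK)+\ln(2/\beta))/n\big)$ \cite{adenali}.
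\item[(b)] For every $\cD$, the error is at most
$\inf_{f\in\mathcal F_B}\Pr[yf(x)<1]+\tilde O\big(\sqrt{(\dim_B(\cK)+\ln(2/\beta))/n}\big)$ \cite{alon}.
\end{enumerate}
Conversely, if $\dim_B(\cK)\ge2$ and $\eps,\beta$ are below an absolute constant, then learning all $B$-separable distributions to error $\eps$ takes $\Omega(\dim_B(\cK)/\eps)$ samples \cite{alon}.
\end{theorem}

\section{SVM Bounds for Products of Kernels}\label{sec:svm}

In this section we fix a product kernel $k=\kappa_1\cdots\kappa_M$ and a dataset with $\nu(\cS,k)\le B^2$.
We first show that distant parts of the data must share the budget $B^2$.

\begin{lemma}\label{lem:add}
Let $P_1,\dots,P_g$ be disjoint nonempty subsets of $\cS$, and suppose that $k(x,x')\le1/s$ whenever $x$ and $x'$ lie in different subsets.
Then $g\le\sum_j\nu(P_j,k)\le s$.
\end{lemma}
\begin{proof}
Each $\nu(P_j,k)$ is at least $1$, since $k(x,x)=1$.
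Let $\bar\nu$ be their sum.
Concatenate the dual solutions of the $P_j$ and divide by $\bar\nu$.
By \eqref{eq:kkt}, this gives a probability vector $p$ for which the diagonal blocks contribute $1/\bar\nu$ to $p^\top\Kt p$.
The other entries contribute at most $1/s$.
Hence $2/s\le1/\bar\nu+1/s$ by \eqref{eq:dual}.
\end{proof}

Let $\phi_t$ be a feature map of $\kappa_t$, so that $\Phi=\phi_1\otimes\dots\otimes\phi_M$ is a feature map of $k$.
Define
\[
\delta_t(x,x'):=1-\kappa_t(x,x')=\tfrac12\|\phi_t(x)-\phi_t(x')\|^2,
\qquad d(x,x')^2:=\sum_t\delta_t(x,x').
\]
Both $\sqrt{\delta_t}$ and $d$ satisfy the triangle inequality, and $k\le e^{-d^2}$.

\begin{lemma}\label{lem:centers}
There are a set $\cC\subseteq\cS$ of at most $s$ \emph{centers} and a map $c:\cS\to\cC$, fixing every center, such that $k(x,c(x))>1/s$ for all $x\in\cS$.
In particular, $d(x,c(x))\le\sqrt L$ and $\kappa_t(x,c(x))>1/s$ for every $t$.
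\end{lemma}
\begin{proof}
Take a maximal subset of $\cS$ whose pairwise kernel values are at most $1/s$.
Lemma~\ref{lem:add} bounds its size, and maximality gives the map.
\end{proof}

Thus the margin itself constrains the exponents.
Our core technical theorem turns this constraint into a short description of a kernel that works almost as well as $k$.

\begin{theorem}\label{thm:compress}
There are a kernel $k'$ on the points of $\cS$, with $k'(x,x)\le1$, and a subset $\cS'\subseteq\cS$ such that
\[
|\cS'|\ge0.9n\qquad\text{and}\qquad\nu(\cS',k')\le3200B^2.
\]
Furthermore, a fixed rule reconstructs $k'$ from the unlabeled kernel matrices of $O(B^2L^3)$ of the factors $\kappa_t$, together with $O(B^2L^3\ln(2Mn))$ bits.
\end{theorem}

The full proof is in Appendix~\ref{app:compress}, and it has three steps.
First, $O(B^2)$ factors locate most points up to distance $O(\sqrt L)$.
Second, most of $\cS$ splits into mutually distant parts of squared diameter $O(L^3)$.
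Third, on a part $P$, we approximate the SVM solution by sampling $O(\nu(P,k))$ terms of an orthogonal expansion.
Once a common positive function is divided out, each term involves only $O(L^3)$ factors.
Lemma~\ref{lem:add} bounds the total number of terms.

\section{Sample Complexity Bounds}

We can now state the main result.

\begin{theorem}\label{thm:main}
If $\cK$ is generated by $m$ base kernels, then
\[
\dim_B(\cK)=O\big(B^2\ln^3(B)\ln(mB)\big).
\]
If $\cK$ is any dictionary of pseudo-dimension at most $V$, where $V\ge1$, then
\[
\dim_B(\cK)=O\big(VB^2\ln^3(B)\ln(VB)\big).
\]
\end{theorem}

By Theorem~\ref{thm:partial}(a), an unknown product of $m$ base kernels can therefore be learned from $n$ separable samples with error
\[
O\left(\frac{B^2\ln^3(B)\ln(mB)+\ln(2/\beta)}{n}\right).
\]
The proof needs a rounding lemma, which is proved in Appendix~\ref{app:round}.

\begin{lemma}\label{lem:round}
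Fix $n$ points.
There are a number $M=(nB)^{O(1)}$ and a finite set $\cN\subseteq\cK$ such that every product kernel is within $1/(2B^2)$, on all pairs of these points, of a product of at most $M$ members of $\cN$.
In the two cases of Theorem~\ref{thm:main}, $\ln|\cN|$ is $O(\ln(mnB))$ and $O(V\ln(nB))$, respectively.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that every labeling $\sigma$ of $x_1,\dots,x_n$ is $B$-separable.
By Lemma~\ref{lem:round} and \eqref{eq:dual}, every labeling has $\nu\le2B^2$ for a product of $M$ members of $\cN\cup\{1\}$.
Apply Theorem~\ref{thm:compress} to this product, with $\sqrt2B$ in place of $B$.
As $\sigma$ varies, the resulting kernels $k'$ range over a set of size at most $e^H$, where
\[
H=O\big(B^2L^3\ln(2Mn|\cN|)\big).
\]

Fix one such $k'$, with feature map $\Phi'$.
Let $\operatorname{clip}$ denote truncation to $[-1,1]$, and set
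\[
F(\sigma):=\sup_{\|v\|\le80B}\ \frac1n\sum_{i=1}^n\sigma_i\operatorname{clip}\ip{v}{\Phi'(x_i)}.
\]
If $k'$ is the kernel obtained from $\sigma$, then $F(\sigma)\ge0.9-0.1=0.8$.
For uniformly random $\sigma$, the contraction inequality and the Rademacher bound for one kernel \cite{bartlett} give $\E F\le80B/\sqrt n$.
We may assume that this is at most $0.3$, since otherwise $n=O(B^2)$.
Changing one label changes $F$ by at most $2/n$, so McDiarmid's inequality gives $\Pr[F\ge0.8]\le e^{-n/8}$.

Every labeling yields some $k'$, and therefore $n\le8H$.
In the two cases this reads $n=O(B^2L^3\ln(mnB))$ and $n=O(VB^2L^3\ln(nB))$.
Solving for $n$ completes the proof.
\end{proof}

The first bound is tight up to the factor $\ln^3B$, already for the Gaussian base kernels
\begin{equation}\label{eq:gauss}
k_t(x,x')=\exp\big(-(x_t-x'_t)^2/2\big),\qquad x,x'\in\mathbb R^m.
\end{equation}

\begin{theorem}\label{thm:lower}
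If $B\ge5$ and $m\ge B^{10}$, then the dictionary generated by \eqref{eq:gauss} has $\dim_B(\cK)=\Omega(B^2\ln m)$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}.
Both of our modeling assumptions are also needed.
To see this, let $x^{(i)}$ have $-1$ in coordinate $i$ and $+1$ elsewhere, and let $I\subseteq[m]$ be the set of points to be labeled $-1$.
With the signed base kernels $x_tx'_t$ on the cube, the parity $\prod_{t\in I}x_t$ has norm one and produces this labeling.
With the kernels \eqref{eq:gauss} and an offset, so does $3\prod_{t\in I}k_t(x,\mathbf 1)-2$, with norm three.
Either change therefore shatters $m$ points at constant margin.

\section{Bounds for Non-separable Data}

The clustering in Lemma~\ref{lem:centers} relies on every point having a large margin.
The resulting guarantee does not, because Theorem~\ref{thm:partial}(b) uses only the dimension.

\begin{corollary}
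For any $m$ base kernels and any $B\ge2$, there is a learner such that, for every distribution $\cD$, with probability at least $1-\beta$ its error is at most
\[
\inf_{f\in\mathcal F_B}\Pr_{(x,y)\sim\cD}[yf(x)<1]
+\tilde O\left(\sqrt{\frac{B^2\ln(2m)+\ln(2/\beta)}{n}}\right).
\]
The hidden factors are polylogarithmic in $B$ and $n$.
\end{corollary}

\section{The Maximum Margin Product}

The learners of Theorem~\ref{thm:partial} are based on one-inclusion graphs and are not SVMs.
A more familiar learner chooses the subset $I\subseteq[m]$ for which $k_I:=\prod_{t\in I}k_t$ has the largest margin, and outputs the SVM for $k_I$.
This learner can need exponentially more samples.

\begin{theorem}\label{thm:fail}
Let $m\ge3$ and use the kernels \eqref{eq:gauss}.
There is a $2$-separable distribution with the following properties.
Every sample has $\nu(\cS,k_t)\le5$ for all $t\in[m]$.
With probability at least $1-2(7/8)^{\lfloor n/2\rfloor}$, a unique subset $I$ maximizes the margin, and the SVM for $k_I$ has error at least $1-n/(m-1)$.
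\end{theorem}
\begin{proof}
Draw a label $y$ and an index $i\in[m-1]$ uniformly and independently.
Set $x_i=-(m+2)y$, and $x_t=y$ for $t\ne i$.
The kernel $k_m$ separates the distribution with squared norm $2/(1-e^{-2})<2.4$.
Each coordinate takes at most four values, and the value determines the label.
The kernel matrix of these values has smallest eigenvalue at least $1-e^{-2}-3e^{-8}>0.8$, so \eqref{eq:dual} gives $\nu(\cS,k_t)\le5$.

For either label, two independent draws both have that label and have different indices with probability at least $1/8$.
So, with the stated probability, each label occurs in $\cS$ with two different indices.
Assume this, and let $U\subseteq[m]$ be the set of coordinates that are not the index of any sample point.

The empty product does not separate $\cS$.
If $\emptyset\ne I\subseteq U$, then the sample restricted to $I$ consists of the two points $\pm\mathbf 1$, and $\nu(\cS,k_I)=2/(1-e^{-2|I|})$.
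If $I$ contains some $i\notin U$, take a point with index $i$ and two points with opposite labels and other indices.
The uniform distribution $p$ on these three points has $p^\top\Kt p\le(3+4e^{-8})/9$, so $\nu(\cS,k_I)>2.9$.
Hence $U$ is the unique maximizer.

The SVM for $k_U$ is a positive multiple of $k_U(x,\mathbf 1)-k_U(x,-\mathbf 1)$, which has the sign of $\sum_{t\in U}x_t$.
For a test point whose index lies in $U$, this sum is $(|U|-m-3)y$, and the prediction is wrong.
At least $m-1-n$ of the $m-1$ indices lie in $U$.
\end{proof}

The powers of $k_U$ give the same classifier, and their value of $\nu$ tends to $2$.
By \eqref{eq:dual}, no product kernel has $\nu<2$ on a sample that contains both labels.
So when the exponents are free, a product can be arbitrarily close to optimal and still fail in this way.

\section{Reducing Products to Sums}

Theorem~\ref{thm:main} does not by itself give an efficient algorithm, and the margin is not concave in the exponents.
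The clusters of Lemma~\ref{lem:centers} help here too.

\begin{theorem}\label{thm:alg}
There are $D=O(\ln^4B)$ and $\gamma=\exp(-O(\ln^4B))$ such that the following hold.
\begin{enumerate}
\item[(a)] For any dictionary, every $B$-separable dataset is separated with margin $\gamma/2$ by a convex combination of product kernels that each have at most $D$ factors.
\item[(b)] Given $B$, $m$ base kernels, and $n\ge2$ samples from a $B$-separable distribution, an algorithm uses $(mn)^{O(D)}$ arithmetic operations and kernel evaluations, and with probability at least $1-\beta$ achieves error
\[
O\left(\frac{D\gamma^{-2}\ln(n)\ln(mn)+\ln(1/\beta)}{n}\right).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:alg}.
Part (a) says that sums of low-order interactions, of the kind used in \cite{bach}, can stand in for products of any order.
The algorithm in part (b) is boosting over short conjunctions of kernel comparisons.

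An exponent that grows with $B$ is to be expected.
On $\{-1,1\}^m$, the kernel \eqref{eq:gauss} equals $\frac{1+e^{-2}}2+\frac{1-e^{-2}}2x_tx'_t$, and both coefficients exceed $1/4$.
By Parseval's identity, every Boolean function of $j=\lfloor\log_2B\rfloor$ coordinates is then $B$-separable.
These functions include $\binom mj$ orthogonal parities.
For $m\ge j^2$, a statistical query learner therefore needs $m^{\Omega(\ln B)}$ queries or tolerance $m^{-\Omega(\ln B)}$ \cite{blum}.

\section{Conclusion}

For nonnegative kernels, products and sums have the same worst-case sample complexity up to logarithmic factors in the margin.
They differ in how it is attained.
Optimality suffices for sums, while for products it can select a kernel that is wrong on almost all of the distribution.

Two gaps remain.
We do not know whether the factor $\ln^3B$ in Theorem~\ref{thm:main} can be removed.
Our efficient learner has exponent $O(\ln^4B)$ against a lower bound of $\Omega(\ln B)$, and its sample size is quasi-polynomial in $B$.
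It would be valuable to reach the sample size of Theorem~\ref{thm:main} in quasi-polynomial time.

\appendix

\section{Proof of Kernel Compression (Theorem~\ref{thm:compress})}\label{app:compress}

The first step adapts feature selection for $k$-means \cite{boutsidis}, and the second is ball growing \cite{awerbuch}.
The third combines Maurey's sampling argument with a low-order expansion around a product vector.
Small covers and expansions of this kind are also used in the tomography of quantum product states \cite{bakshi}.

We need Theorem~3 of \cite{chs}, with accuracy parameter $1/2$:
for positive semidefinite $N\times N$ matrices $A_1,\dots,A_M$, there are weights $b_t\ge0$, only $O(N)$ of them nonzero, such that
\begin{equation}\label{eq:chs}
\sum_tA_t\ \preceq\ \sum_tb_tA_t\ \preceq\ \frac32\sum_tA_t.
\end{equation}

\paragraph{Step 1: locating the points.}
Let $A_t$ be block diagonal with two blocks: the kernel matrix of $\kappa_t$ on $\cC$, and the scalar $\frac1n\sum_x\delta_t(x,c(x))$.
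Apply \eqref{eq:chs}, and define
\[
\hat d(x,x')^2:=\sum_t\lceil b_t\rceil\,\delta_t(x,x').
\]
This pseudometric involves $O(s)$ factors.
Every diagonal entry of the first block is $1$, so $\sum_tb_t\le3M/2$ and $\lceil b_t\rceil\le2M$.
Evaluating the lower bound in \eqref{eq:chs} at the difference of two basis vectors gives $\hat d\ge d$ on pairs of centers.
The upper bound for the scalar block, together with $\lceil b_t\rceil\le b_t+1$, gives $\frac1n\sum_x\hat d(x,c(x))^2\le3L$.
By Markov's inequality, all but $0.01n$ points have $\hat d(x,c(x))\le18\sqrt L$.
Call these points \emph{located}.

Let $\hat c(x)$ be the center nearest to $x$ under $\hat d$, with ties broken by index.
For a located point,
\begin{equation}\label{eq:locate}
d(x,\hat c(x))\le\sqrt L+\hat d(c(x),\hat c(x))\le\sqrt L+2\hat d(x,c(x))\le37\sqrt L.
\end{equation}

\paragraph{Step 2: splitting the data.}
Let $\rho:=75\sqrt L$ and start with $U=\cS$.
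While $|U|>0.01n$, choose a center $z$ such that at least $n/(100s)$ points $x\in U$ have $c(x)=z$.
Put $U_j:=\{x\in U:d(x,z)\le j\rho\}$, and take the least $j\ge1$ with $|U_{j+1}|\le1.01|U_j|$.
Since $|U_1|\ge n/(100s)$, we have $j=O(L)$.
Declare $U_j$ to be a \emph{part}, and remove $U_{j+1}$ from $U$.

The parts cover at least $0.98n$ points.
Each has diameter $O(L^{3/2})$, and different parts are more than $\rho$ apart.
Write $\nu_P:=\nu(P,k)$.
Since $e^{-\rho^2}\le1/s$, Lemma~\ref{lem:add} gives
\begin{equation}\label{eq:budget}
\sum_P\nu_P\le s.
\end{equation}

Let $\cC_P$ be the set of centers within distance $37\sqrt L$ of $P$.
These sets are disjoint.
For $x\in P$ we have $c(x)\in\cC_P$, and if $x$ is located then also $\hat c(x)\in\cC_P$, by \eqref{eq:locate}.
There is $\Delta=O(L^3)$ such that $d(x,z)^2\le\Delta$ for all $x\in P$ and $z\in\cC_P$.

\paragraph{Step 3: sampling within a part.}
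Fix a part $P$, and let $w$ be its SVM solution, so that $\|w\|^2=\nu_P\le B^2$.
The average of $\phi_t(z)$ over $z\in\cC_P$ has norm at most one, and it is nonzero because $\kappa_t\ge0$.
Let $e_t$ be the unit vector in its direction, and put $r_t(x):=\ip{\phi_t(x)}{e_t}$.
For $x\in P$, nonnegativity and $c(x)\in\cC_P$ give
\begin{equation}\label{eq:positive}
1\ge r_t(x)\ge\frac1{|\cC_P|}\sum_{z\in\cC_P}\kappa_t(x,z)>0,
\qquad\text{and hence}\qquad\sum_t\big(1-r_t(x)^2\big)\le2\Delta.
\end{equation}

For $T\subseteq[M]$, let $\Pi_T$ project the $t$-th tensor factor onto $e_t^\perp$ if $t\in T$, and onto the span of $e_t$ if $t\notin T$.
These projections are mutually orthogonal and sum to the identity.
They satisfy
\begin{equation}\label{eq:gram}
\ip{\Pi_T\Phi(x)}{\Pi_T\Phi(x')}
=\prod_{t\in T}\big(\kappa_t(x,x')-r_t(x)r_t(x')\big)\prod_{t\notin T}r_t(x)r_t(x').
\end{equation}
Consequently, for $x\in P$,
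\[
\sum_T2^{|T|}\|\Pi_T\Phi(x)\|^2=\prod_t\big(2-r_t(x)^2\big)\le e^{2\Delta}.
\]
Choose an integer $D_0=O(L^3)$ with $2^{-D_0}e^{2\Delta}\le1/(16B^2)$, and let $\cT:=\{T:|T|\le D_0\}$.
The component of $\Phi(x)$ outside $\cT$ has norm at most $1/(4B)$, so
\begin{equation}\label{eq:trunc}
y(x)\sum_{T\in\cT}\ip{\Pi_Tw}{\Pi_T\Phi(x)}\ge\frac34\qquad\forall x\in P.
\end{equation}

Choose a probability distribution $\pi$ on $\cT$ with
\[
\pi(T)\ge\frac{\|\Pi_Tw\|^2}{2\nu_P}+\frac1{2|\cT|}.
\]
Draw $q:=\lceil3200\nu_P\rceil$ independent sets $T_1,\dots,T_q$ from $\pi$.
Put $\lambda_j:=\lceil1/\pi(T_j)\rceil$, and define
\[
\psi(x):=\bigoplus_{j=1}^q\sqrt{\frac{\lambda_j}q}\ \Pi_{T_j}\Phi(x),
\qquad
v:=\bigoplus_{j=1}^q\frac{\Pi_{T_j}w}{\pi(T_j)\sqrt{q\lambda_j}}.
\]
Since $1\le\lambda_j\pi(T_j)\le2$, we always have $\|v\|^2\le2\nu_P$, and $\E\|\psi(x)\|^2\le2$.
The random variable $y(x)\ip{v}{\psi(x)}$ has the left side of \eqref{eq:trunc} as its mean.
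Its variance is at most
\[
\frac1q\sum_{T\in\cT}\frac{\|\Pi_Tw\|^2\,\|\Pi_T\Phi(x)\|^2}{\pi(T)}\le\frac{2\nu_P}q\le\frac1{1600}.
\]
By the inequalities of Chebyshev and Markov, each $x\in P$ satisfies both $y(x)\ip{v}{\psi(x)}\ge1/2$ and $\|\psi(x)\|^2\le200$ with probability at least $0.98$.
Fix an outcome in which at least $0.98|P|$ points do so, and call these points \emph{good}.
A good point satisfies
\begin{equation}\label{eq:good}
y(x)\Big\langle\sqrt{800}\,v,\ \frac{\psi(x)}{\|\psi(x)\|}\Big\rangle\ge1.
\end{equation}

\paragraph{The kernel $k'$.}
Let $R(x):=\prod_{t=1}^Mr_t(x)$.
By \eqref{eq:gram}, for $x,x'\in P$ we have $\ip{\psi(x)}{\psi(x')}=R(x)R(x')G_P(x,x')$, where
\[
G_P(x,x'):=\frac1q\sum_{j=1}^q\lambda_j\prod_{t\in T_j}\left(\frac{\kappa_t(x,x')}{r_t(x)r_t(x')}-1\right).
\]
The function $R$ depends on all the factors.
However, it is positive on $P$ by \eqref{eq:positive}, so it cancels when $\psi$ is normalized.

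Say that $x\in\cS$ is \emph{routed} to $P$ if $\hat c(x)\in\cC_P$, if $r_t(x)>0$ for all $t\in\bigcup_jT_j$, and if $G_P(x,x)>0$.
A point is routed to at most one part.
On the points routed to $P$, the function $G_P$ is a kernel, because each $\kappa_t(x,x')-r_t(x)r_t(x')$ is one.
Define
\[
k'(x,x'):=\frac{G_P(x,x')}{\sqrt{G_P(x,x)G_P(x',x')}}
\]
if $x$ and $x'$ are routed to the same part $P$, and $k'(x,x'):=0$ otherwise.

Let $\cS'$ consist of the points that are both good and located, so that $|\cS'|\ge0.95n$.
Each of them is routed to its own part.
On $\cS'\cap P$, the map $\psi/\|\psi\|$ is a feature map of $k'$, and different parts are orthogonal under $k'$.
By \eqref{eq:good} and \eqref{eq:budget},
\[
\nu(\cS',k')\le\sum_P1600\,\nu_P\le3200B^2.
\]

\paragraph{The description.}
To reconstruct $\hat c$, we list the centers, and the $O(s)$ factors of Step~1 with their integer weights.
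To reconstruct the kernels $G_P$, we list the disjoint sets $\cC_P$.
For each sampled set $T_j$, we also list its part, its factors, and the integer $\lambda_j\le2(M+1)^{D_0}$.
The function $r_t$ is determined by $\cC_P$ and the kernel matrix of $\kappa_t$.
In particular, the parts themselves need not be described.
By \eqref{eq:budget}, there are $O(s)$ sampled sets in total.
The description thus consists of $O(sD_0)$ kernel matrices and $O(sD_0\ln(2Mn))$ bits.
\qed

\section{Proof of Rounding (Lemma~\ref{lem:round})}\label{app:round}

Put $\eps:=1/(4B^2)$ and $\eta:=\eps^2/(4n^2)$, and let $k=\prod_t\kappa_t$.
We first reduce the number of factors.
For each pair $e$ of points with $k(e)=0$, mark one factor that vanishes at $e$.
For each pair with $0<k(e)<1$, put $q_t(e):=\ln\kappa_t(e)/\ln k(e)$.
These numbers are nonnegative and sum to one over $t$.
Let $\tau_t:=\sum_eq_t(e)$, so that $\sum_t\tau_t\le n^2$.

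Keep the marked factors, and set $N_t:=1$ for them.
Delete the unmarked factors with $\tau_t=0$, which equal one on every pair with $k(e)>0$.
For each remaining factor, set $N_t:=\lceil\eta/\tau_t\rceil$.
Independently, replace it by $\kappa_t^{N_t}$ with probability $1/N_t$, and delete it otherwise.
The new product $\bar k$ agrees with $k$ wherever $k\in\{0,1\}$.
At every other pair, $\ln\bar k(e)/\ln k(e)$ has mean one and variance $\sum_t(N_t-1)q_t(e)^2\le\eta$.
With probability at least $3/4$, all these ratios therefore lie within $\eps$ of one.
In that case $|\bar k-k|\le\eps$ on all pairs, because $\sqrt u\,|\ln u|\le1$ on $(0,1]$.
The expected number of surviving unmarked factors is at most $n^2/\eta$.
By Markov's inequality, some outcome has both $|\bar k-k|\le\eps$ and at most $M:=\lceil n^2+2n^2/\eta\rceil$ factors.

Next we round the factors.
Let $J:=\lceil M/\eps\rceil$.
The \emph{pattern} of $\kappa\in\cK$ is the set of all $(e,j)$ with $j\in[J]$ and $\kappa(e)\ge j/J$.
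Let $\cN$ contain one kernel for each pattern.
Kernels with the same pattern differ by at most $1/J$ on all pairs, so replacing every factor by its representative changes $\bar k$ by at most $M/J\le\eps$.
The patterns of the powers of one base kernel are nested, which gives $|\cN|\le m(n^2J+1)$ in the first case.
In the second case, Sauer's lemma gives $|\cN|\le(n^2J+1)^V$.
\qed

\section{Proof of the Lower Bound (Theorem~\ref{thm:lower})}\label{app:lower}

We embed a standard type of shattering construction for voting classifiers.
Let $h\ge2$ be the largest power of two that is at most $B^2/9$.
Polynomials of degree at most three over the field with $h$ elements give a family $\Xi$ of $h^4$ vectors in $\{-1,1\}^h$ whose coordinates are uniform and four-wise independent.
Let $\ell:=\lfloor\log_2(m/h^4)\rfloor$, which is $\Omega(\ln m)$ because $m\ge B^{10}$.
Index $h^42^\ell\le m$ of the coordinates by pairs $(\xi,\tau)\in\Xi\times\{-1,1\}^\ell$.
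For $i\in[h]$ and $j\in[\ell]$, let the point $x^{ij}$ have value $\xi_i\tau_j$ in coordinate $(\xi,\tau)$, and value $1$ in the remaining coordinates.

Fix labels $y_{ij}$.
For $Z=\sum_iu_i\xi_i$ we have $\E Z^4\le3\|u\|_2^4$, so H\"older's inequality gives $\E|Z|\ge\|u\|_2/\sqrt3\ge\|u\|_1/\sqrt{3h}$.
For any probability vector $p$, choosing the best $\tau$ for each $\xi$ then gives
\[
\max_t\sum_{i,j}p_{ij}y_{ij}x^{ij}_t\ \ge\ \E_\xi\sum_j\Big|\sum_ip_{ij}y_{ij}\xi_i\Big|\ \ge\ \frac1{\sqrt{3h}}.
\]
By the minimax theorem, some probability vector $a$ on $[m]$ has $y_{ij}\ip{a}{x^{ij}}\ge1/\sqrt{3h}$ for all $i,j$.
On the cube, $\prod_tk_t^{a_t}=\exp(\sum_ta_tx_tx'_t-1)$.
Every term of its exponential series is a kernel.
Keeping only the linear term, we get for every $p$ that
\[
p^\top\Kt p\ \ge\ \frac1e\sum_ta_t\Big(\sum_{i,j}p_{ij}y_{ij}x^{ij}_t\Big)^2\ \ge\ \frac1{3eh}\ \ge\ \frac1{B^2}.
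\]
By \eqref{eq:dual}, every labeling of these $h\ell=\Omega(B^2\ln m)$ points is $B$-separable.
\qed

\section{Proof of the Reduction to Sums (Theorem~\ref{thm:alg})}\label{app:alg}

We keep the notation of Section~\ref{sec:svm}, and again set $\rho:=75\sqrt L$.
A \emph{monomial} of order $j$ is a product of at most $j$ functions of the form $\kappa(\cdot,z)$, with $\kappa\in\cK$ and $z\in\cS$.
A function has \emph{order} $j$ and \emph{weight} $W$ if it is a linear combination of such monomials whose coefficients have $\ell_1$ norm at most $W$.
Such a function is bounded by $W$ in absolute value.
Under multiplication, orders add and weights multiply.

We show that, under any distribution on $\cS$, some monomial of low order correlates with the labels.
The first lemma classifies the neighborhood of one center.

\begin{lemma}\label{lem:local}
There is $W=e^{O(L^2)}$ such that, for every center $o$, some function $g$ of order $O(L)$ and weight $W$ has $y(x)g(x)\ge1$ on the set $A:=\{x\in\cS:d(c(x),o)\le\rho\}$.
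\end{lemma}
\begin{proof}
The set $A$ contains $o$, and it contains $c(x)$ whenever it contains $x$.
Its squared diameter is at most $\Delta_1:=4\cdot76^2L$.
Run the perceptron on $A$, updating whenever a point has $y(x)f(x)<1$.
After $j$ updates the weight vector has squared norm at most $3j$, and its inner product with the SVM solution is at least $j$.
So it stops after at most $3B^2\le2s$ updates.
This gives a multiset $\Lambda\subseteq A$ of size at most $2s$ for which $f:=\sum_{z\in\Lambda}y(z)k(\cdot,z)$ has $yf\ge1$ on $A$.

Let $Z:=\Lambda\cup(\cC\cap A)$, and set
\[
\eps:=\frac{e^{-\Delta_1}}{100s},\qquad\zeta:=\Big(\frac{\eps}{12s\Delta_1}\Big)^2.
\]
Call $t$ \emph{heavy} if $\delta_t(z,o)>\zeta$ for some $z\in Z$, and \emph{light} otherwise.
There are at most $3s\Delta_1/\zeta=e^{O(L)}$ heavy indices.
For light $t$, the vectors $\phi_t(z)$ with $z\in Z$ are within $3\sqrt\zeta$ of one another.
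Hence, for $x\in A$ and $z\in Z$,
\[
\kappa_t(x,z)\ge\kappa_t(x,c(x))-3\sqrt\zeta\ge\frac1{2s}.
\]
Put $R(x):=\prod_{t\text{ light}}\kappa_t(x,o)$, which lies in $(0,1]$ on $A$.
For $x\in A$ and $z\in\Lambda$,
\begin{equation}\label{eq:split}
\frac{k(x,z)}{R(x)}=e^{\ell^*_z(x)}\prod_{t\text{ heavy}}\big(1-\delta_t(x,z)\big),
\qquad
\ell^*_z(x):=\sum_{t\text{ light}}\ln\frac{\kappa_t(x,z)}{\kappa_t(x,o)}.
\end{equation}

Fix $z$.
Light indices with $\delta_t(z,o)=0$ contribute nothing to $\ell^*_z$.
For the other light indices put $N_t:=\lceil\zeta/\delta_t(z,o)\rceil$, so that $\zeta\le N_t\delta_t(z,o)\le2\zeta$.
Summing over these indices, define
\[
\ell_z(x):=\sum_t\frac{\kappa_t(x,z)^{N_t}-\kappa_t(x,o)^{N_t}}{N_t}.
\]
This function has order $1$ and weight $2\Delta_1/\zeta$.
Since $0\le(1-u^N)/N\le1-u$ on $[0,1]$, we have $|\ell_z|\le\Delta_1$ on $A$.

We claim that $|\ell_z-\ell^*_z|\le\eps$ on $A$.
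On $[1/(2s),1]$, the derivative of $\ln u-u^N/N$ is $(1-u^N)/u$, which lies between $0$ and $2s\sqrt{N(1-u)}$.
Let $\bar\delta_t:=\max\{\delta_t(x,z),\delta_t(x,o)\}$.
The triangle inequality for $\sqrt{\delta_t}$ gives $|\kappa_t(x,z)-\kappa_t(x,o)|\le2\sqrt{\bar\delta_t\,\delta_t(z,o)}$.
By the mean value theorem,
\[
|\ell_z(x)-\ell^*_z(x)|\le\sum_t4s\,\bar\delta_t\sqrt{N_t\delta_t(z,o)}\le12s\Delta_1\sqrt\zeta=\eps.
\]

Choose an integer $D_1=O(L)$ with $\sum_{j>D_1}\Delta_1^j/j!\le2^{-D_1}e^{2\Delta_1}\le\eps$.
Let $E_z:=\sum_{j\le D_1}\ell_z^j/j!$.
On $A$ we have $|E_z|\le e^{\Delta_1}$ and $|E_z-e^{\ell^*_z}|\le3\eps e^{\Delta_1}$.
Expand the heavy product in \eqref{eq:split}, and let $Q_z$ consist of its terms of degree at most $D_1$ in the $\delta_t$.
The terms of degree $j$ have total size at most $\Delta_1^j/j!$, so $Q_z$ is within $\eps$ of that product on $A$.
It follows that $E_zQ_z$ is within $4\eps e^{\Delta_1}=1/(25s)$ of $k(x,z)/R(x)$.

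Both $E_z$ and $Q_z$ have order $D_1$ and weight $e^{O(LD_1)}$.
The function $g:=2\sum_{z\in\Lambda}y(z)E_zQ_z$ therefore has the required order and weight, and $yg\ge2(1/R-2/25)\ge1$ on $A$.
\end{proof}

The second lemma tells two distant centers apart.

\begin{lemma}\label{lem:test}
If the centers $o,o'$ have $d(o,o')>\rho$, then there is $u:\cS\to[0,1]$ of order $1$ and weight $1$ with $u(o)=1$, $u(o')\le1/e$, and $|u(x)-u(c(x))|\le0.05$ for all $x\in\cS$.
\end{lemma}
\begin{proof}
For the indices with $\delta_t(o,o')>0$, put $\pi_t:=\delta_t(o,o')/d(o,o')^2$ and $N_t:=\lceil1/\delta_t(o,o')\rceil$.
The kernel $K:=\sum_t\pi_t\kappa_t^{N_t}$ equals one on the diagonal and has $K(o,o')\le1/e$.
Moreover,
\[
1-K(x,x')\le\sum_t\pi_tN_t\delta_t(x,x')\le\frac{2d(x,x')^2}{d(o,o')^2}.
\]
Take $u:=K(\cdot,o)$.
By Cauchy--Schwarz, $|u(x)-u(c(x))|\le\sqrt{2-2K(x,c(x))}\le2\sqrt L/\rho<0.05$.
\end{proof}

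We now use these tests to isolate one neighborhood.
The halving argument is a soft version of the partial identification method of Wigderson and Yehudayoff \cite{wy}.

\begin{lemma}\label{lem:weak}
There are $D=O(L^4)$ and $\gamma=e^{-O(L^4)}$ such that, for every probability vector $p$ on $\cS$, some monomial $h$ of order $D$ has $|\sum_xp(x)y(x)h(x)|\ge\gamma$.
\end{lemma}
\begin{proof}
Put $\eta:=1/(4sW)$ and $\mu:=(\eta/2)^{\log_2s}/s=e^{-O(L^3)}$.
Choose an integer $N=O(L^3)$ with $\eps_0:=e^{-N/50}\le\mu/(4W)$, and define the polynomials
\[
q_+(u):=\Pr[\operatorname{Bin}(N,u)\ge0.85N],\qquad q_-(u):=\Pr[\operatorname{Bin}(N,u)\le0.55N].
\]
By Hoeffding's inequality, $q_+\ge1/2$ on $[0.95,1]$ and $q_+\le\eps_0$ on $[0,0.75]$.
Likewise, $q_-\ge1/2$ on $[0,0.45]$ and $q_-\le\eps_0$ on $[0.65,1]$.
If $u$ has order $1$ and weight $1$, then $q_\pm(u)$ has order $N$ and weight $3^N$.

We maintain a filter $F:\cS\to[0,1]$, a set $J\subseteq\cC$, and a current center $o\in J$.
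For a center $z$, write $\mass(z):=\sum_{x:\,c(x)=z}p(x)F(x)$.
Initially $F=1$, $J=\cC$, and $o$ is a center of mass at least $1/s$.

Suppose that some $o'\in J$ has $d(o,o')>\rho$ and $\mass(o')\ge\eta\mass(o)$.
Take $u$ from Lemma~\ref{lem:test}, and split $J$ into $J_+:=\{z\in J:u(z)>0.7\}$ and $J_-:=J\setminus J_+$.
Then $o\in J_+$ and $o'\in J_-$.
If $|J_+|\le|J_-|$, replace $(F,J,o)$ by $(Fq_+(u),J_+,o)$.
Otherwise replace it by $(Fq_-(u),J_-,o')$.
In either case, $|J|$ is at least halved, and the mass of the current center is at least $\eta/2$ times its previous value.
Also, $F(x)\le\eps_0$ for every $x$ whose center has left $J$.

After at most $\log_2s$ rounds no such $o'$ remains, and $\mass(o)\ge\mu$.
Take $g$ from Lemma~\ref{lem:local} for the final center $o$.
The points of $A$ contribute at least $\mass(o)$ to $\sum_xp(x)y(x)F(x)g(x)$.
Every other point either has $F(x)\le\eps_0$, or has a center of mass less than $\eta\mass(o)$.
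Since $|g|\le W$,
\[
\sum_xp(x)y(x)F(x)g(x)\ \ge\ \mass(o)-W\big(s\eta\mass(o)+\eps_0\big)\ \ge\ \mu/2.
\]
The function $Fg$ has order $O(NL)=O(L^4)$ and weight $3^{N\log_2s}W=e^{O(L^4)}$.
One of its monomials therefore has the required correlation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
(a) A monomial $\prod_j\kappa^{(j)}(\cdot,z_j)$ is given by a unit vector in the tensor product feature space of the kernel $\prod_j\kappa^{(j)}$.
By Lemma~\ref{lem:weak} and Cauchy--Schwarz, for every $p$ some product of at most $D$ factors has $p^\top\Kt p\ge\gamma^2$.
This expression is convex in $p$ and linear in the kernel, and $p$ ranges over a compact set.
By the minimax theorem, one convex combination of such products has $p^\top\Kt p\ge\gamma^2/4$ for all $p$.
Now apply \eqref{eq:dual}.

(b) Write the sample points as $x_1,\dots,x_n$.
A \emph{comparison} is the indicator of $k_t(x,x_i)\ge k_t(x_j,x_i)$, for some $t\in[m]$ and $i,j\in[n]$.
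Let $\mathcal H$ consist of the classifiers $\pm(2\chi-1)$, where $\chi$ is a product of at most $D$ comparisons.
This class contains both constants, and $|\mathcal H|\le2(mn^2+1)^D$.

On the sample, each function $k_t(\cdot,x_i)^a$ is a nonnegative combination of comparisons with total coefficient at most one.
Hence each monomial of order $D$ is such a combination of the products $\chi$.
Since $\chi=\frac12(2\chi-1)+\frac12$, Lemma~\ref{lem:weak} shows that for every $p$, some $h\in\mathcal H$ has $\sum_xp(x)y(x)h(x)\ge\gamma$.

The rest is the usual analysis of boosting by compression \cite{schapire}.
Start with $f=0$.
In each round, set $p(x)\propto e^{-\gamma y(x)f(x)}$, find the best $h\in\mathcal H$ by enumeration, and add it to $f$.
The potential $\sum_xe^{-\gamma y(x)f(x)}$ is multiplied by at most $\cosh\gamma-\gamma\sinh\gamma\le1-\gamma^2/2$.
After $T:=\lceil2\gamma^{-2}\ln(2n)\rceil$ rounds it is below one, so the sign of $f$ is correct on all of $\cS$.
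The total cost is $(mn)^{O(D)}$, after enlarging $D=O(L^4)$ so that $D\ge\ln(1/\gamma)$.

The output is specified by one of at most $(2(mn^2+1)^D)^T$ sequences of signs and indices, and each sequence refers to at most $2DT$ sample points.
Fix a sequence and condition on those points.
If the resulting classifier has error above $\eps$, then it is correct on the other points with probability at most $e^{-\eps(n-2DT)}$.
A union bound gives the claim when $n\ge4DT$, and for smaller $n$ the claim is trivial.
\end{proof}

\end{document}
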